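# Splines, Rational Functions and Barriers in Several Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational approximation in several variables is compared with approximation by splines whose pieces are separated by a freely chosen algebraic hypersurface. The two methods are shown to be equivalent up to logarithmic factors, in every dimension and at every polynomial rate. More generally, the power of piecewise rational approximation is shown to depend, up to such factors, only on the product of the degree of the pieces and the degree of the hypersurface. Direct and converse theorems for uniform rational approximation are obtained in terms of variation along algebraic curves.

## 1 INTRODUCTION

Williamson and Bartlett [22] approached the degree of approximation of neural networks through two methods that are well understood in one variable: free knot splines and rational functions. They asked about multivariable rational approximation and about the relation of spline partitions to Vitushkin's barriers, and they set direct and converse theorems as the goal for networks. In several variables the starting point of this programme has been missing. To our knowledge no spline method has been shown equivalent to rational approximation of given degree, and the functions approximable at a given rate have not been described. This paper does both, up to logarithmic factors. The equivalence is theorem 3.1 and the description is theorem 4.1.

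## 2 SPLINES WITH FREE BARRIERS

In one variable the work of Pekarskii, Petrushev and Popov identifies the two methods.

**Theorem 2.1 ([17, chapter 8])** *Let $f\in L_p[0,1]$, $1<p<\infty$ and $0<\alpha<k+1$. Rational functions of degree $n$ approximate $f$ with error $O(n^{-\alpha})$ if and only if splines of degree $k$ with $n$ free knots do.*

Less is known in several variables. DeVore and Yu [9] proved direct estimates by joining local polynomials with rational partitions of unity. Petrushev [16] compared piecewise polynomials on dyadic boxes with $n$-term sums of rational functions of fixed degree. Boullé, Herremans and Huybrechs [6] treated functions singular along algebraic curves. A recent comparison of the two methods, numerical in the multivariable case, is [12].

We take as the analogue of a set of knots the *barrier* of Vitushkin [21]. Fix $d\ge2$ and let $\Omega:=[0,1]^d$. Write $\|\cdot\|$ for the supremum norm on $\Omega$, $|E|$ for Lebesgue measure, $\mathcal P_n$ for the real polynomials of total degree at most $n$, and $Z(b)$ for the zero set of $b$. A *rational function of degree $n$* is a quotient $P/Q$ with $P,Q\in\mathcal P_n$ and $Q>0$ on $\Omega$.

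**Definition 2.2** *A function $s$ is piecewise rational of type $(q,k)$ if there is a nonzero $b\in\mathcal P_q$, its barrier, such that on each connected component of $\Omega\setminus Z(b)$ it is a quotient of members of $\mathcal P_k$ whose denominator has no zero on that component. It is a spline if every denominator is $1$. Values on $Z(b)$ are ignored.*

Let $E_q^k(f)_p$ and $S_q^k(f)_p$ be the distances in $L_p(\Omega)$ from $f$ to these two classes, and let $R_n(f)_p:=E_0^n(f)_p$.

In one variable a spline of type $(q,k)$ is a piecewise polynomial with $q$ free knots. In $d$ variables it has $O(q^d)$ pieces, comparable to the number of coefficients of a rational function of degree $q$. A single hidden layer network with $q$ rectifier units is a spline of type $(q,1)$. Telgarsky [19] has compared rectifier networks with rational functions.

## 3 RATIONAL FUNCTIONS AND BARRIERS

Degrees that are not integers are understood to be rounded up.

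**Theorem 3.1** *Suppose that $1\le p<\infty$ and $f$ is bounded and measurable, or that $p=\infty$ and $f$ is Hölder continuous of some positive order. Let $A>0$ and $\ell:=(\log n)^C$, where $C$ is a suitable constant depending only on $d$. Then for sufficiently large $n$*

$$(3.1)\qquad R_{n\ell}(f)_p\le E_q^k(f)_p+n^{-A}\qquad\text{whenever }(q+1)(k+1)\le n,$$

$$(3.2)\qquad E_{q\ell}^{k\ell}(f)_p\le R_n(f)_p+n^{-A}\qquad\text{whenever }qk\ge n,$$

$$(3.3)\qquad S_{n\ell}^{\ell}(f)_p\le R_n(f)_p+n^{-A}.$$

*Furthermore, for each $\gamma>0$ there is a $k$ not depending on $n$ such that for sufficiently large $n$*

$$(3.4)\qquad S^k_{n^{1+\gamma}}(f)_p\le R_n(f)_p+n^{-A}.$$

Thus degree and barrier order can be exchanged in either direction. Since the errors are monotone in the degrees, we obtain a multivariable form of theorem 2.1.

**Corollary 3.2** *For such $f$ and $p$ and every $\alpha>0$, $R_n(f)_p=O(n^{-\alpha}\log^cn)$ for some $c$ if and only if $S_n^{\log^cn}(f)_p=O(n^{-\alpha}\log^cn)$ for some $c$. Also*

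$$\sup\{\alpha:R_n(f)_p=O(n^{-\alpha})\}=\sup\{\alpha:S_n^k(f)_p=O(n^{-\alpha})\text{ for some fixed }k\}.$$

There are two difficulties. The sign of a barrier does not distinguish its components, and a rational function has no partial fraction expansion from which to read off its local behaviour. Both are met by a dimension count, lemma 3.10. It shows that on most cells of a suitable partition, objects of degree $n$ are very close to objects of polylogarithmic degree.

### 3.1 PRELIMINARIES

The letter $C$ denotes constants depending only on $d$, which may change at each occurrence. The parameters $K$ and $m$ are at least $2$. The number $\delta>0$ is sufficiently small and $L:=\log(1/\delta)$. Replacing $\delta$ by a fixed power of itself changes $L$ only by a constant factor.

We use Markov's inequality $\|\partial_jP\|\le2m^2\|P\|$ and the Remez inequality of Brudnyi and Ganzburg [7]. The latter says that for nonzero $P\in\mathcal P_m$, $E\subset\Omega$ and $\tau>0$,

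$$(3.5)\qquad \|P\|\le(4d/|E|)^m\sup_E|P|,\qquad \bigl|\{x\in\Omega:|P(x)|\le\tau^m\|P\|\}\bigr|\le4d\tau .$$

We also use two facts about $K$ polynomials of degree at most $K$ in a bounded number of variables [1, chapters 7 and 14]. First, the sets on which their signs are prescribed have at most $K^C$ connected components in all. Second, a quantified formula in these polynomials is equivalent to a quantifier free formula in $K^C$ polynomials of degree $K^C$.

The next lemma is a form of Newman's construction [15].

**Lemma 3.3** *Let $0<a,\eta\le1/2$ and $0<\theta\le1$. There is a real rational function $h$ of one variable, of degree at most $C\theta^{-1}\log(1/a)\log(1/\eta)$, such that $h(z)+h(-z)=1$, $1/2\le h\le1$ on $[0,\infty)$, and*

$$|h(z)-1|\le\eta\qquad\text{when } a\le|z|\le1,\ \operatorname{Re}z\ge\theta|z| .$$

*Its denominator is even, positive on $\mathbb R$, and nonzero on this region.*

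**Proof** Let $N(z):=\prod(z-c)/(z+c)$, over $c=2^{-j}$ with $0\le j\le\lceil\log_2(1/a)\rceil$. Each factor has modulus at most one in the right half plane. For $z$ in the region some $c$ lies in $[|z|,2|z|]$, so
$$|N(z)|^2\le1-4c\operatorname{Re}z/|z+c|^2\le1-\theta/2.$$
Take $h:=1/(1+N^{2\nu})$ with $\nu:=\lceil2\theta^{-1}\log(2/\eta)\rceil$. Its denominator is $\prod(z+c)^{2\nu}+\prod(z-c)^{2\nu}$, and $N(-z)=1/N(z)$. ∎

### 3.2 SETS AND FUNCTIONS OF LOW DEGREE

Here polynomial losses in the degree are harmless, and $\Omega$ may have any dimension up to $d$. These results are elementary relatives of the parametrization theorems of Yomdin, Gromov, and Binyamini and Novikov [3].

We first note how to replace a quotient $P/Q$ by a list of polynomials. Normalize $\|Q\|=1$. By (3.5), outside a set of measure $\tau$ we have $2^jQ^2\in[1/2,1]$ for some integer $0\le j\le C(1+\deg Q)\log(2/\tau)$. At such a point

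$$(3.6)\qquad P/Q=2^jPQ\sum_{i\ge0}(1-2^jQ^2)^i,$$

and $C\log(2/\tau)$ terms give relative error at most $\tau$.

**Lemma 3.4** *Let the polynomial $G(x,y)$ have degree at most $m$ and supremum norm one on $\Omega\times[-1,1]$. Let $e^{-m}\le\tau\le1/20$. There is a list of $m^C$ polynomials $\pi$ of degree $m^C$ such that, for $x$ outside a set of measure $C\tau$, every $y\in[-1,1]$ with $|G(x,y)|\le\tau^{4m}$ is within $4\tau$ of some $\pi(x)$.*

**Proof** Choose $y_0\in[-1,1]$ with $\|G(\cdot,y_0)\|=1$. Discarding measure $4d\tau$, assume $|G(x,y_0)|\ge\tau^m$. Put $M:=m+1$ and
$$g(z):=z^M+\tau^{-4m}G(x,z).$$
Then $|g(y)|\le2$ and $|g(y_0)|\ge\tau^{-3m}-1$. If all complex roots of $g$ were further than $\tau$ from $y$, factorization would give $|g(y_0)|\le2(3/\tau)^M$, which is false. So $y$ is within $\tau$ of a root.

Next we separate the roots. One of the $M$ numbers $t=j\tau^M/M$, $1\le j\le M$, is at distance at least $\tau^M/(2M)$ from all $M-1$ critical values of $g$. Let $y_1,\dots,y_M$ be the roots of $g-t$. Since $|t|\le\tau^M$, each root of $g$ is within $\tau$ of one of them. The $y_i$ are bounded by $\exp(m^C)$, and the discriminant of $g-t$ has modulus at least $\exp(-m^C)$. Hence all distances between them lie in $[1/\Lambda,\Lambda]$, where $\Lambda=\exp(m^C)$.

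Now we sort them. Some $2M^2$-th root of unity $\zeta$ satisfies $|\operatorname{Re}\zeta(y_i-y_l)|\ge M^{-2}|y_i-y_l|$ for all pairs, because each pair excludes at most two choices. Number the roots by increasing $\operatorname{Re}\zeta y_i$. With $h$ from lemma 3.3 for $\theta=M^{-2}$ and $a=\Lambda^{-2}$,

$$u_i:=\sum_lh\bigl(\zeta(y_i-y_l)/\Lambda\bigr)$$

is within $M\eta$ of $i-\frac12$. Let $\lambda_1,\dots,\lambda_M$ be the Lagrange polynomials for the nodes $\frac12,\dots,M-\frac12$. For suitable $\eta=\exp(-m^C)$, the sum $\sum_iy_i\lambda_j(u_i)$ is within $\tau$ of $y_j$.

This sum is a quotient of symmetric polynomials of degree $m^C$ in the roots. As denominator take the $M$th power of the product, over all $i,l$, of the denominators of the terms above; it is nonzero at our roots. The sum is therefore a quotient of polynomials of degree $m^C$ in the coefficients of $g-t$, and so in $x$. The same holds for its real part. List these real parts for all $t,\zeta,j$, omitting those whose denominator vanishes identically. Apply (3.6) to each, with $\tau/m^C$ in place of $\tau$. ∎

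**Definition 3.5** *A box of complexity $K$ is a set*
$$B=\{x:a_j^-(x_1,\dots,x_{j-1})<x_j<a_j^+(x_1,\dots,x_{j-1}),\ 1\le j\le d\},$$
*where $a_j^\pm\in\mathcal P_K$, and where $a_j^-\ge0$, $a_j^+\le1$ and $a_j^+-a_j^-\ge e^{-K}$ whenever the first $j-1$ conditions hold.*

The equations $x_j=a_j^-+z_j(a_j^+-a_j^-)$ define a polynomial diffeomorphism $\Phi:(0,1)^d\to B$ of degree at most $(K+1)^d$. In particular a box is connected and has measure at least $e^{-dK}$.

**Lemma 3.6** *A set $X\subset\Omega$ described by the signs of $K$ polynomials of degree at most $K$ contains $K^C$ boxes of complexity $K^C$ which cover it up to measure $e^{-K}$.*

**Proof** In one variable discard the short intervals. In general write $x=(x',y)$. Let $G$ be the product of $y(1-y)$ and the nonzero describing polynomials, normalized, and put $\rho:=e^{-CK}$. By lemma 3.4 there are $K^C$ polynomials of degree $K^C$ such that, for $x'$ outside measure $C\rho$, each root of $G(x',\cdot)$ in $[0,1]$ is within $\rho$ of one of them.

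For each pair $\pi,\pi'$ on this list, consider the set of $x'$ for which
$$\pi'(x')-\pi(x')\ge3\rho\quad\text{and}\quad\{x'\}\times\bigl(\pi(x')+\rho,\ \pi'(x')-\rho\bigr)\subset X.$$
By quantifier elimination and induction it contains $K^C$ boxes covering it up to measure $\rho$. Over each of them erect the box bounded by $\pi+\rho$ and $\pi'-\rho$. For $x'$ outside measure $K^C\rho$, these cover all but length $5\rho$ of each interval between consecutive roots that lies in $X$. The total loss is at most $K^C\rho\le e^{-K}$. ∎

The next lemma is needed only for (3.4).

**Lemma 3.7** *For each $\gamma>0$ there is a $k=k(\gamma,d)$ with the following property. Fix $c$, let $\delta$ be sufficiently small, and let $\phi$ be a quotient of polynomials of degree at most $L^c$. There is a list of $\delta^{-\gamma}$ members of $\mathcal P_k$ such that, for $x$ outside measure $\delta$, if $|\phi(x)|\le2$ then one of them is within $\delta$ of $\phi$ at $x$.*

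**Proof** We use induction on the number of variables, starting from constants. Powers of $L$ in this proof may depend on $c$ and $\gamma$. Apply (3.6) and lemma 3.6 with accuracy $\delta^2$. It then suffices to treat $L^{O(1)}$ cases in which $\phi$ is a polynomial bounded by $3$ on a box, with degree and complexity $L^{O(1)}$.

Put $\varepsilon:=\gamma/(4d)$. By Markov's inequality, the derivatives of $\phi\circ\Phi$ of any fixed order are at most $L^{O(1)}$. Take its Taylor polynomials of degree $\lceil3/\varepsilon\rceil$ on a grid of mesh $\delta^\varepsilon$. At each $z\in\Omega$ one of them has error at most $\delta^2$. All have Lipschitz constant at most $1/\delta$ on $[-1,2]^d$.

It remains to approximate $z_j=(x_j-a_j^-)/(a_j^+-a_j^-)$. Outside measure $d\delta^2$ in the box, all these denominators are at least $\delta^2$. There $a_j^-$ and $\delta^2/(a_j^+-a_j^-)$ lie in $[0,1]$, and they depend on fewer variables. Apply the induction hypothesis to them with $\delta^6$ and $\varepsilon/6$. This approximates $z_j$ within $3\delta^4$ from a list of $\delta^{-2\varepsilon}$ polynomials of bounded degree.

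Substitute these in the Taylor polynomials. The error is $O(\delta^2)$, the total exceptional measure is $L^{O(1)}\delta^2$, and the list has $L^{O(1)}\delta^{-3d\varepsilon}\le\delta^{-\gamma}$ members. ∎

### 3.3 PARTITIONS

**Definition 3.8** *A $(D,K)$-partition is a list of at most $K$ rational functions $w_j$ of degree $D$, called tests, with $\|w_j\|\le e^K$. Its cells are the nonempty sets $\{x\in\Omega:\sigma_jw_j(x)>1\text{ for all }j\}$, where $\sigma_j=\pm1$. The rest of $\Omega$ is its gap. Its barrier is the product of the numerators of the functions $w_j^2-1$.*

The barrier has degree at most $2DK$ and vanishes on the relative boundary of every cell. Each cell is a union of components of the complement of its zero set. There are at most $(DK)^C$ cells. So when $D$ and $K$ are bounded by powers of $1/\delta$, a loss of measure $e^{-L^2}$ per cell is negligible compared with $\delta$.

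For a cell $U$ with signs $\sigma_j$ put
$$\chi_U:=\prod_jh(\sigma_je^{-K}w_j),$$
using lemma 3.3 with $\theta=1$, $a=e^{-K}$ and accuracy $\eta/K$. These functions have a common denominator and degree at most $CDK^3\log(1/\eta)$. They are nonnegative, their sum is at most one, and $\chi_U\ge1-\eta$ on $\overline U$. Hence functions $G_U$ bounded by $M$ on $\Omega$ can be *glued*: the function $\hat G:=\sum\chi_UG_U$ satisfies

$$(3.7)\qquad \|\hat G\|\le M,\qquad|\hat G-G_U|\le2\eta M\ \text{ on }\overline U .$$

**Lemma 3.9** *Given the data in (i) or (ii), tests can be added to a $(D,K)$-partition to form a $(DK^C,K^C)$-partition with the stated property, enlarging the gap by measure at most $e^{-K}$.*

*(i) Let $r$ be rational of degree $D$ with $\|r\|\le1$. Attach to each cell $U$ at most $K$ polynomials $G(x,y)$ of degree $K$, bounded by $e^K$ on $\Omega\times[-1,1]$. If a new cell $V\subset U$ contains a point where $G(x,r(x))\ge e^{-K}$, then $G(x,r(x))>0$ throughout $V$.*

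*(ii) Attach to each cell at most $K$ boxes of complexity $K$. Apart from measure $2e^{-K}$, every point lying in a cell and in one of its boxes lies in a new cell contained in that box.*

**Proof** (i) Pad the lists to equal length and put $\beta:=e^{-K}/4$. Glue the $i$th functions $G(x,r(x))$ to obtain $\hat G_i$, of degree $DK^C$, with error at most $\beta$ on each cell. Let $\kappa:=\beta e^{-K}/(2K)$. By averaging, there is a $t_i\in[\beta,2\beta]$ for which $\{|\hat G_i-t_i|\le\kappa\}$ has measure at most $e^{-K}/K$. Add the tests $(\hat G_i-t_i)/\kappa$. If $G\ge4\beta$ at a point of $V$, then $\hat G_i>t_i$ there, and hence throughout $V$. So $G>0$ on $V$.

(ii) Each box is the set where $2d$ polynomials are positive. Normalize them to have norm one. There are at most $2^K$ cells, so by (3.5) all these polynomials have modulus at least $e^{-CK^2}$ outside measure $e^{-K}$. Apply (i) with $CK^2$ in place of $K$. ∎

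We now come to the main step. Enclosing small pieces of a set in hypersurfaces of low degree is familiar from Bombieri and Pila [5]. Here all the cells are treated together, and it is essential that the degree of $\chi_U$ is linear in $\log(1/\eta)$.

**Lemma 3.10** *Fix a $(D,K)$-partition, a nonzero $H\in\mathcal P_{3DK}$, a rational function $r$ of degree $D$ with $\|r\|\le1$, and an integer $m$. Each of the following holds for all but $CD^dK^{4d}/m$ cells $U$.*

*(i) Some $G\in\mathcal P_m$ with $\|G\|=1$ satisfies $|G|\le e^{-Km}$ on $\overline U\cap Z(H)$.*

*(ii) Some $G(x,y)$ of degree at most $m$ and norm one on $\Omega\times[-1,1]$ satisfies $|G(x,r(x))|\le e^{-Km}$ on $U$.*

**Proof** Suppose the assertion in question fails for $M$ cells. Take $\eta:=e^{-Km}/2$, so that the $\chi_U$ have degree at most $CDK^4m$. Assign polynomials $G_U$ of degree at most $m$, not all zero, to the failing cells, and zero to the others. Glue them, substituting $y=r(x)$ in case (ii).

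Scale so that the largest norm is one, and let it be attained at $U$. Since $U$ fails, $|G_U|>2\eta$ at some point of $\overline U\cap Z(H)$ in case (i), or of $U$ in case (ii). By (3.7), $\hat G$ is nonzero at that point.

In case (i) the numerator of $\hat G$ depends linearly on $(G_U)$ and lies in $\mathcal P_N$, where $N=CDK^4m$. We have just shown that it is never a multiple of $H$. The multiples of $H$ have codimension at most $3DK(N+1)^{d-1}$ in $\mathcal P_N$. Therefore
$$Mm^d\le CDK(DK^4m)^{d-1}.$$

In case (ii) multiply also by the $m$th power of the denominator of $r$. This gives an injective linear map into $\mathcal P_N$, so
$$Mm^{d+1}\le C(DK^4m)^d.$$
Each inequality gives the stated bound. ∎

**Lemma 3.11** *Let $b\in\mathcal P_D$ be nonzero. All but $D^d/K$ cells $U$ of a $(D,K)$-partition contain $K^C$ boxes of complexity $K^C$ which avoid $Z(b)$ and cover $U$ up to measure $Ce^{-K}$.*

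**Proof** Let $H$ be $b$ times the barrier of the partition. Apply lemma 3.10(i) with $m=K^C$ large enough to leave at most $D^d/K$ exceptions. For any other cell $U$, let $X:=\{x\in\Omega:|G(x)|>e^{-Km}\}$. By (3.5) and lemma 3.6, boxes of the required number and complexity lying in $X$ cover $\Omega$ up to measure $Ce^{-K}$.

Each of them is connected and misses $\overline U\cap Z(H)$, which contains the relative boundary of $U$. So a box that meets $U$ lies in $U$, and it then avoids $Z(b)$. ∎

To make the exceptional cells unimportant we need all cells to have small measure. As with Birman and Solomjak [4], the partition is chosen from the measure alone. The next lemma plays the part of the polynomial partitioning of Guth and Katz [11], with the additional control of the gap that gluing requires. It uses Forster's isotropic position [10].

**Lemma 3.12** *Let $E\subset\Omega$ be measurable and $1\le D\le\delta^{-2}$. There is a $(2D,CL)$-partition whose gap has measure at most $\delta^2$ and for which*
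$$\sum_U|U\cap E|^2\le CD^{-d}|E|^2 .$$

**Proof** We may assume $|E|>0$. Let $\mu$ be normalized Lebesgue measure on $E$, let $N:=\dim\mathcal P_D$, and let $v(x)\in\mathbb R^N$ be the vector of monomials. Minimize $\int\log|Tv|\,d\mu$ over matrices $T$ of determinant one. The minimum exists, because $|Tv|\ge\|T\|\,|\langle\xi,v\rangle|$ for some unit vector $\xi$, and by (3.5) $\int\log|\langle\xi,v\rangle|\,d\mu$ is bounded below uniformly in $\xi$.

At the minimum put $u:=Tv/|Tv|$. Varying $T$ to $e^{tS}T$, with $S$ symmetric and of trace zero, gives $\int uu^{\mathsf T}d\mu=I/N$. Hence
$$\iint\langle u(x),u(y)\rangle^2\,d\mu(x)\,d\mu(y)=1/N.$$

Take $J=\lceil CL\rceil$ independent standard Gaussian vectors $\xi_j$, and use the tests
$$w_j:=\delta^{-3}\bigl(\langle\xi_j,u\rangle^2-1\bigr).$$
Each $\langle\xi_j,u(x)\rangle$ is standard normal, so the expected measure of the gap is at most $J\delta^3$. If $|\langle u(x),u(y)\rangle|\le1/2$, then $w_j(x)$ and $w_j(y)$ have the same sign with probability at most an absolute constant $c<1$. Thus the expectation of $\sum\mu(U)^2$ is at most $4/N+c^J\le5/N$. Finally, $\sum|\xi_j|^2$ has expectation $JN$.

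With positive probability none of these three quantities exceeds four times its expectation. The bound on the last gives $\|w_j\|\le e^{CL}$. ∎

**Lemma 3.13** *Let $1\le D\le\delta^{-2}$, and let $\mathcal G$ be a family of sets closed under taking subsets. Suppose every $(2D,L^2)$-partition has at most $D^d/L$ cells outside $\mathcal G$. Then there is a $(2D,L^3)$-partition whose cells in $\mathcal G$ cover $\Omega$ up to measure $2\delta$.*

**Proof** Start with $E=\Omega$. While $|E|>\delta$, apply lemma 3.12 and remove from $E$ the cells in $\mathcal G$. By the Cauchy–Schwarz inequality the other cells meet $E$ in measure at most $CL^{-1/2}|E|$. The gap has measure at most $\delta|E|$. So $|E|$ is at least halved, and there are at most $2L$ rounds.

Pool the tests from all rounds. A point outside the final $E$ and all the gaps lies in a pooled cell contained in a member of $\mathcal G$. ∎

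For a collection $\mathcal B$ of boxes, let $\mathcal G(\mathcal B,K)$ be the family of sets that can be covered, up to measure $e^{-L^2}$, by $K$ boxes from $\mathcal B$ of complexity $K$.

### 3.4 PROOF OF THEOREM

We first allow an exceptional set of small measure.

**Proposition 3.14** *Let $n\le1/\delta$.*

*(a) If $s$ is piecewise rational of type $(q,k)$, with $(q+1)(k+1)\le n$ and $|s|\le1$, then some rational function of degree $nL^C$ is within $C\delta$ of $s$ outside measure $C\delta$.*

*(b) If $r$ is rational of degree $n$ with $\|r\|\le1$, then some spline of type $(nL^C,L^C)$ is within $2\delta$ of $r$ on a union of components of measure at least $1-C\delta$, and is zero on the other components. For each $\gamma>0$ and small enough $\delta$, the type may instead be $(n\delta^{-\gamma},k)$, where $k$ depends only on $\gamma$ and $d$.*

*(c) For such $r$ and $qk\ge n$, some piecewise rational function of type $(qL^C,kL^C)$ is within $C\delta$ of $r$ outside measure $C\delta$.*

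**Proof of (a)** Let $\mathcal B$ consist of the boxes on which the barrier of $s$ has no zero, and let $D:=q+1$. Lemma 3.11 with $K=L^3$ shows that lemma 3.13 applies to $\mathcal G(\mathcal B,L^C)$. Refine the resulting partition by lemma 3.9(ii). We obtain a $(DL^C,L^C)$-partition in which the cells contained in boxes from $\mathcal B$ of complexity $L^C$ cover $\Omega$ up to measure $C\delta$.

On the box containing such a cell $U$, the function $s$ is a single quotient $P_U/Q_U$. Normalize $\|Q_U\|=1$. Then $|P_U|\le1$ on the box, so $\|P_U\|\le\exp((k+1)L^C)$ by (3.5). On the remaining cells take $P_U=0$ and $Q_U=1$.

Put $\kappa:=e^{-(k+1)L^2}$. By (3.5), outside a negligible set all $|Q_U|$ are at least $\kappa$. Define

$$r:=\frac{\sum\chi_UP_UQ_U}{\delta\kappa^2+\sum\chi_UQ_U^2},$$

taking $\log(1/\eta)=(k+1)L^C$ so that both gluing errors are at most $\delta\kappa^2$. Then $|r-s|\le C\delta$ outside measure $C\delta$, and $r$ has degree at most $D(k+1)L^C$.

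**Proof of (b)** Put $K:=L^3$ and $m:=\lceil K^{4d+1}\rceil$. Let $\mathcal G$ consist of the sets with the property in lemma 3.10(ii). That lemma shows that lemma 3.13 applies with $D=n$. On each resulting cell in $\mathcal G$ use lemma 3.4 with $\tau=e^{-K/4}$. The cell receives a list of $K_1=L^C$ polynomials of degree $K_1$. Outside total measure $C\delta$, the value $r(x)$ is within $\delta/2$ of a member of the list for the cell containing $x$.

For the second assertion apply lemma 3.7 to each listed polynomial. Use a power of $\delta$ high enough for the exceptional sets to be summed over all cells and lists. We then have error at most $\delta$, with lists of $K_1=\delta^{-\gamma'}$ polynomials of fixed degree. Here $\gamma'>0$ is at our disposal.

In either case discard any $\pi$ for which $\{|\pi|\le2\}$ has measure less than $e^{-L^2}$. The loss is negligible, and by (3.5) the others have norm at most $\exp(K_1^C)$. Apply lemma 3.9(i) to the polynomials $2\delta^2-(y-\pi(x))^2$. This gives an $(nK_1^C,K_1^C)$-partition in which, outside measure $C\delta$, each cell has a single listed $\pi$ with $|r-\pi|<2\delta$ throughout. Use that $\pi$ on the cell, and zero elsewhere. The barrier has degree $nK_1^C$. For the second assertion take $\gamma'=\gamma/C$.

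**Proof of (c)** Decreasing $q$ and $k$, we may assume $n\le qk\le2n$. Replace $r$ by the first spline $s$ from (b), and let $\mathcal B$ consist of the boxes on which its barrier has no zero. We repeat the argument of lemma 3.13 on two levels.

Given $E$ with $|E|>\delta$, apply lemma 3.12 with $D=q$ to obtain *coarse* cells $U$. For each $U$ apply it again to $E\cap U$, with $D=k$ and a high power of $\delta$, to obtain *local* cells $V$. The *pieces* $W=U\cap V$ cover $\Omega$ up to measure $2\delta^2$, and

$$(3.8)\qquad\sum_W|W\cap E|^2\le Cn^{-d}|E|^2 .$$

Pad the local lists of tests to equal length with the constant $2$. The $j$th local tests, each used on its own $U$, form a piecewise rational function of type $(CqL,2k)$, which we set to zero on the coarse gap. It is bounded by $\delta^{-C}$. Rescale it and apply (a) with a high power of $\delta$. Then truncate, using a high power of $\delta$ for $\varepsilon$ in

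$$(3.9)\qquad\Theta_\varepsilon(y):=y/(1+\varepsilon y^2).$$

This map is $1$-Lipschitz, is bounded by $\varepsilon^{-1/2}$, and moves $y$ by at most $\varepsilon|y|^3$. The result is a rational function $\hat w_j$ of degree $nL^C$ and norm at most $\delta^{-C}$. It is within $1/2$ of the $j$th local test outside measure $\delta^3$. Let $X$ be the union of these exceptional sets.

The coarse tests and the functions $2\hat w_j$ form an $(nL^C,CL)$-partition. Distinct nonempty sets $W\setminus X$ lie in distinct cells of it. Apply lemma 3.11 with $K$ a large power of $L$. It shows that $W\setminus X\in\mathcal G(\mathcal B,L^C)$ for all but $n^d/L$ pieces. By (3.8) the pieces with this property cover half of $E$. Remove them from $E$ and repeat.

After at most $2L$ rounds, pool the coarse tests. Over each pooled coarse cell, pool the corresponding local tests. Let $X$ now be the union of the exceptional sets of all rounds, so that $|X|\le\delta$. The pooled pieces with $W\setminus X\in\mathcal G(\mathcal B,L^C)$ cover $\Omega$ up to measure $C\delta$.

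Fix a pooled coarse cell $U$. Attach to each local cell $V$ the boxes covering $(U\cap V)\setminus X$, where these exist, and apply lemma 3.9(ii). Let $s_U$ equal $s$ on the new cells contained in attached boxes, and zero elsewhere. It is a spline of type $(kL^C,L^C)$ bounded by $2$, and
$$\sum_U|\{x\in U:s_U(x)\ne s(x)\}|\le C\delta.$$
By (a), with a high power of $\delta$, replace each $s_U$ by a rational function of degree $kL^C$ and use that on $U$. The coarse barrier has degree $qL^C$. ∎

For the supremum norm we remove the exceptional set by small shifts. Medians of shifted approximants are used for the same purpose in [14]. Let $\omega$ be the modulus of continuity of $f$ for the maximum norm on $\mathbb R^d$, and put
$$T_yx:=(1-\rho)x+\rho y\qquad(y\in\Omega,\ 0<\rho<1).$$

**Lemma 3.15** *Let $v$ be piecewise rational of type $(q,k)$ with barrier $b$, where $q,k\le\delta^{-2}$. Suppose $f$ is continuous and $|f-v|\le\lambda$ on a set $Y\subset\Omega\setminus Z(b)$ of measure at least $1-\rho^d/20$.*

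*(i) If $v$ is a spline and $Y$ is a union of components, then $S^k_{CqL}(f)_\infty\le\lambda+\omega(\rho)$.*

*(ii) If $|v|\le1/\delta$, then $E^{kL^C}_{CqL}(f)_\infty\le\lambda+\omega(\rho)+2\delta$.*

**Proof** For each $x$, a uniformly distributed $y$ has $T_yx\in Y$ with probability at least $19/20$. In case (i) consider the sets $\{y:T_yx\in Y\}$, indexed by $x$. In case (ii) consider the sets
$$\{y:b(T_yx)\ne0,\ |v(T_yx)-t|\le\lambda+\omega(\rho)\},$$
indexed by $(x,t)$.

Either family has at most $(m/\delta)^C$ traces on $m$ points $y_i$. Indeed the signs of the $b\circ T_{y_i}$ cut $\Omega$ into that many connected sets. On each of these the trace is constant in case (i), and is determined by the signs of $m$ polynomials in $(x,t)$ of degree at most $2k+2$ in case (ii).

By the Vapnik–Chervonenkis inequality [20], the probability that some frequency in a random sample of size $m$ deviates from its mean by more than $1/20$ is at most $(m/\delta)^Ce^{-m/C}$. So we can fix $m\le CL$ points for which no frequency does. Put $v_i:=v\circ T_{y_i}$ and use the barrier $\prod b\circ T_{y_i}$.

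In case (i) each new component is mapped into $Y$ by some $T_{y_i}$. Use $v_i$ there.

In case (ii), at each $x$ off the new barrier, at least nine tenths of the $v_i$ lie in the interval $J$ with centre $f(x)$ and radius $\lambda+\omega(\rho)$. Take $h$ with $\theta=1$, $a=\delta^2/2$ and $\eta=1/100$, and set
$$u_i:=\frac1m\sum_lh\bigl(\delta(v_i-v_l)/2\bigr).$$
If $v_i$ is at distance at least $\delta$ from $J$, then $u_i(1-u_i)\le1/10$. If $v_i$ is a median, then $1/4\le u_i\le3/4$, so $u_i(1-u_i)\ge3/16$. Hence the mean of the $v_i$ with weights $(u_i(1-u_i))^{\lceil CL\rceil}$ is within $2\delta$ of $J$. On each component it is a quotient of degree $kL^C$ with nonvanishing denominator. ∎

We can now prove theorem 3.1. We may assume $|f|\le1$ and $\gamma\le1$. Put $\varepsilon:=n^{-A-1}$ and $\delta:=n^{-A'}$ with $A'$ large. Let $u$ be any approximant from the class on the right of the inequality in question. The function $\Theta_\varepsilon\circ u$ has at most twice the degree of $u$, and $|f-\Theta_\varepsilon\circ u|\le|f-u|+\varepsilon$.

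Apply proposition 3.14 to $\varepsilon^{1/2}\Theta_\varepsilon\circ u$ and rescale. Use (a) for (3.1), (c) for (3.2), (b) for (3.3), and (b) with $\gamma/(2A')$ for (3.4). In the first two cases apply $\Theta_\varepsilon$ again. This gives a $v$ of the required kind with $|v|\le2\varepsilon^{-1/2}$ and
$$|f-v|\le|f-u|+3\varepsilon\qquad\text{outside measure }C\delta .$$

For $p<\infty$ the exceptional set contributes at most $\varepsilon$ to the norm when $A'$ is large. For $p=\infty$ apply lemma 3.15 with $\rho=C\delta^{1/d}$, using (i) for splines and (ii) otherwise. Hölder continuity gives $\omega(\rho)\le\varepsilon$ when $A'$ is large. Since $L\le\log^2n$ for large $n$, the theorem follows. ∎

### 3.5 OPEN PROBLEMS

Theorem 2.1 has no logarithmic loss, and it says which degree of spline is needed for a given rate. Theorem 3.1 falls short of this in both respects. Can the logarithms be removed when $1<p<\infty$? How large must $k$ be in (3.4)? We have also made no attempt to control the dependence on $d$.

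## 4 DEGREE OF APPROXIMATION AND VARIATION ALONG CURVES

Theorem 3.1 compares methods of approximation. One would also like to recognize the rate from the function itself. In one variable, uniform approximation with free knots is governed by the number of disjoint intervals on which the local polynomial error is large [2, 8].

Restrictions to lines do not suffice in several variables. Place $M$ bumps of height one and radius $cM^{-2}$ evenly along a parabola. Any line meets at most two of them. Yet restriction to the parabola shows that a rational function with error below $1/2$ needs degree at least $M-1$. We show that algebraic curves account for every obstruction. A qualitative precedent, for exact rationality, is [13].

A *curve of degree at most $N$* is the set where $d-1$ polynomials vanish and have independent gradients, the product of their degrees being at most $N$. An *arc* is a subset of a curve which lies in $\Omega$ and is homeomorphic to a closed interval. Put
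$$e_k(f,I):=\min_{\pi\in\mathcal P_k}\sup_I|f-\pi| .$$
Let $V_n^k(f)$ be the infimum of the $\varepsilon>0$ such that, for every $N$, no curve of degree at most $N$ carries more than $nN$ disjoint arcs with $e_k(f,I)>\varepsilon$.

**Theorem 4.1** *Let $f$ be Hölder continuous and $A>0$. For sufficiently large $n$ and all $0\le k\le n$,*

$$(4.1)\qquad V_n^k(f)\le S_n^k(f)_\infty$$

*and*

$$(4.2)\qquad S^k_{n(k+\log n)^C}(f)_\infty\le V_n^k(f)+n^{-A},$$

*where $C$ depends only on $d$.*

**Proof** For (4.1), let a spline with barrier $b\in\mathcal P_n$ have error at most $\varepsilon$. Let $I_1,\dots,I_M$ be disjoint arcs on a curve of degree at most $N$, with $e_k(f,I_i)>\varepsilon$. For small $\rho$ we still have
$$e_k(f,T_yI_i)=e_k(f\circ T_y,I_i)>\varepsilon.$$
Thus $T_yI_i$ is not contained in one component of $\Omega\setminus Z(b)$, and $b\circ T_y$ has a zero on each $I_i$.

For almost every $y$ it vanishes identically on none of them. The curve is nonsingular and analytic along each arc. So these zeros are isolated complex solutions of the equations of the curve together with $b\circ T_y=0$. Bézout's theorem gives $M\le nN$.

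For (4.2) assume $|f|\le1$ and take $V_n^k(f)<\varepsilon\le2$. Put $\delta:=n^{-A'}$ with $A'$ large, $\rho:=\delta^2$ and $K:=(k+L)^C$. Every power of $K$ below is then less than $1/\delta$. Call a box $B$ *bad* if
$$e_k(f,B)>\varepsilon+\omega(\delta)+\delta.$$
We claim that in any $(2D,K)$-partition,

$$(4.3)\qquad\#\{\text{cells containing a bad box of complexity }K\}\le n(DK^C)^{d-1}.$$

To prove this we pass a single curve through a bad box in each such cell.

*A finite set of witnesses.* Let $B$ be a bad box with chart $\Phi$. The error of best approximation on the compact set $\overline B=\Phi(\Omega)$ equals that on some subset of at most $\dim\mathcal P_k+1$ points [18]. Let $Y\subset\Omega$ consist of one preimage of each of these points, together with a sufficiently fine grid of mesh $K^{-C}$. Thus $Y$ has at most $K^C$ points.

Suppose $I\subset B$ and $\Phi^{-1}(I)$ passes within $3\rho$ of every point of $Y$. Then $e_k(f,I)>\varepsilon$. For otherwise take $\pi\in\mathcal P_k$ with $|f-\pi|\le\varepsilon$ on $I$. The polynomial $\pi\circ\Phi$ has degree $K^C$ and is bounded by $3$ at a point near each grid point. Markov's inequality gives $\|\pi\circ\Phi\|\le6$. It also gives Lipschitz constants $K^C$ for $\pi\circ\Phi$ and $\Phi$. So $|f-\pi|\le\varepsilon+\omega(\delta)+\delta$ on $\Phi(Y)$, contradicting the badness of $B$.

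*A tube through the witnesses.* Move the points of $Y$ by at most $2\rho$, to points $(t_i,u_i)\in[\rho,1-\rho]\times[\rho,1-\rho]^{d-1}$ with the $t_i$ at least $\rho^2$ apart. Use Shepard's interpolant
$$\phi:=\frac1g\sum_iu_ig_i,\qquad g_i(t):=\prod_{l\ne i}(t-t_l)^2,\qquad g:=\sum_ig_i .$$
Then $\phi=(\phi_2,\dots,\phi_d)$ takes values in $[\rho,1-\rho]^{d-1}$, $\phi(t_i)=u_i$, and $g\ge\exp(-K^C)$. The tube
$$\{z:\rho\le z_1\le1-\rho,\ |z_j-\phi_j(z_1)|\le\rho/2\text{ for }j\ge2\}$$
lies in the open cube. Any path in it joining its two ends passes within $3\rho$ of every point of $Y$.

With $z=\Phi^{-1}(x)$, define
$$F_j(x):=g(z_1)\,(a_j^+-a_j^-)\,\bigl(z_j-\phi_j(z_1)\bigr),\qquad2\le j\le d .$$
These are polynomials in $x$ of degree $K^C$, because $z_1$ is affine in $x_1$ and $(a_j^+-a_j^-)z_j=x_j-a_j^-$. They are bounded by $K^C$ on $B$, so $\|F_j\|\le\exp(K^C)$ by (3.5). On the sides $z_j-\phi_j=\pm\rho/2$ of the tube, $\pm F_j\ge\exp(-K^C)$.

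*One curve through all the tubes.* Choose one bad box in each cell counted in (4.3), and glue the maps $(F_2,\dots,F_d)$, using zero on the other cells. By (3.7) this gives a rational map $\hat F$ of degree $DK^C$ with the same strict signs on the sides of every tube. By Sard's theorem there is a $c\in\mathbb R^{d-1}$, small enough that $\hat F-c$ keeps these signs, which is a regular value of $\hat F$ and of its restrictions to the ends of the tubes.

In each tube the set $\hat F=c$ is a compact one dimensional manifold with boundary in the two ends. On either end the signs show that $\hat F\circ\Phi-c$ has Brouwer degree one, so it has an odd number of zeros there. Some component is therefore an arc joining the ends, and on that arc $e_k(f,I)>\varepsilon$.

These arcs lie in different cells, so they are disjoint. Clearing the positive denominator shows that they lie on one curve of degree at most $(DK^C)^{d-1}$. Since $\varepsilon>V_n^k(f)$, this proves (4.3).

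Now let $\mathcal B$ consist of the boxes that are not bad. By (4.3) and lemma 3.11, the latter used with $b=1$ and $L^3$ in place of $K$, a $(2D,L^2)$-partition has at most
$$(2D)^d/L^3+n(DK^C)^{d-1}$$
cells outside $\mathcal G(\mathcal B,K)$. This is at most $D^d/L$ when $D$ is $n$ times a suitable power of $K$.

Lemmas 3.13 and 3.9(ii) then give a partition with barrier of degree $nK^C$, in which the cells contained in boxes from $\mathcal B$ cover $\Omega$ up to measure $C\delta$. On each such cell use the best polynomial for its box. Lemma 3.15(i) yields
$$S^k_{nK^C}(f)_\infty\le\varepsilon+\omega(\delta)+\delta+\omega(C\delta^{1/d}),$$
and (4.2) follows for large $A'$. ∎

The result can be put in terms of a variation. For $\alpha>0$ let
$$\operatorname{Var}_{\alpha,k}(f):=\sup\ \frac1N\sum_ie_k(f,I_i)^{1/\alpha},$$
where the supremum is over all $N$, all curves of degree at most $N$, and all finite families of disjoint arcs on them. For $k=0$ this is, up to a constant, Wiener's $1/\alpha$-variation per unit degree.

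**Corollary 4.2** *Let $f$ be Hölder continuous and $\alpha>0$. If $\operatorname{Var}_{\alpha,k}(f)<\infty$ for some $k$, then*
$$R_n(f)_\infty=O\bigl(n^{-\alpha}(\log n)^{C\alpha}\bigr).$$
*Conversely, if $R_n(f)_\infty=O(n^{-\alpha})$, then for each $0<\beta<\alpha$ there is a $k$ with $\operatorname{Var}_{\beta,k}(f)<\infty$.*

**Proof** Finite variation gives $V_n^k(f)=O(n^{-\alpha})$. Apply (4.2) and (3.1).

Conversely, fix $\beta<\beta'<\alpha$. By (3.4) and (4.1) there is a $k$ with $V_n^k(f)=O(n^{-\beta'})$. For a family of disjoint arcs on a curve of degree at most $N$, the $(nN+1)$th largest error is at most $V_n^k(f)$. Therefore
$$\operatorname{Var}_{\beta,k}(f)\le\|f\|^{1/\beta}+\sum_{n\ge1}V_n^k(f)^{1/\beta}<\infty .\qquad∎$$

In particular, the exponent of uniform rational approximation of a Hölder continuous $f$ is exactly the supremum of the $\alpha$ for which some $\operatorname{Var}_{\alpha,k}(f)$ is finite.

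## 5 CONCLUSIONS AND FURTHER WORK

The equivalence of splines and rational functions extends to several variables, up to logarithmic factors, once knots are replaced by barriers. Any division of a given total degree between the barrier and the pieces has essentially the same power. In the supremum norm the common rate is determined by the behaviour of the function along algebraic curves.

An $L_p$ version of theorem 4.1 is a natural next step. Direct and converse theorems for multilayer networks are not obtained here. Theorem 4.1 does give such networks a definite standard of comparison, since it identifies what limits rational functions and splines: oscillation along a curve in excess of its degree.

## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, second edition, Springer, Berlin, 2006.

[2] J. Bergh and J. Peetre, On the Spaces $V_p$ $(0<p\le\infty)$, *Bollettino della Unione Matematica Italiana*, **10** (1974), pp. 632–648.

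[3] G. Binyamini and D. Novikov, Complex Cellular Structures, *Annals of Mathematics*, **190** (2019), pp. 145–248.

[4] M. S. Birman and M. Z. Solomjak, Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$, *Mathematics of the USSR — Sbornik*, **2** (1967), pp. 295–317.

[5] E. Bombieri and J. Pila, The Number of Integral Points on Arcs and Ovals, *Duke Mathematical Journal*, **59** (1989), pp. 337–357.

[6] N. Boullé, A. Herremans and D. Huybrechs, Multivariate Rational Approximation of Functions with Curves of Singularities, arXiv:2312.13202, 2023.

[7] Yu. A. Brudnyi and M. I. Ganzburg, On an Extremal Problem for Polynomials in $n$ Variables, *Mathematics of the USSR — Izvestija*, **7** (1973), pp. 345–356.

[8] R. A. DeVore, Nonlinear Approximation, *Acta Numerica*, **7** (1998), pp. 51–150.

[9] R. A. DeVore and X. M. Yu, Multivariate Rational Approximation, *Transactions of the American Mathematical Society*, **293** (1986), pp. 161–169.

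[10] J. Forster, A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity, *Journal of Computer and System Sciences*, **65** (2002), pp. 612–625.

[11] L. Guth and N. H. Katz, On the Erdős Distinct Distances Problem in the Plane, *Annals of Mathematics*, **181** (2015), pp. 155–190.

[12] D. Huybrechs, How Different is Rational Approximation from Piecewise Polynomial Approximation?, arXiv:2608.11120, 2026.

[13] J. Kollár, W. Kucharz and K. Kurdyka, Curve-Rational Functions, *Mathematische Annalen*, **370** (2018), pp. 39–69.

[14] J. Lu, Z. Shen, H. Yang and S. Zhang, Deep Network Approximation for Smooth Functions, *SIAM Journal on Mathematical Analysis*, **53** (2021), pp. 5465–5506.

[15] D. J. Newman, Rational Approximation to $|x|$, *Michigan Mathematical Journal*, **11** (1964), pp. 11–14.

[16] P. P. Petrushev, Multivariate $n$-Term Rational and Piecewise Polynomial Approximation, *Journal of Approximation Theory*, **121** (2003), pp. 158–197.

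[17] P. P. Petrushev and V. A. Popov, *Rational Approximation of Real Functions*, Cambridge University Press, Cambridge, 1987.

[18] T. J. Rivlin and H. S. Shapiro, A Unified Approach to Certain Problems of Approximation and Minimization, *Journal of the Society for Industrial and Applied Mathematics*, **9** (1961), pp. 670–699.

[19] M. Telgarsky, Neural Networks and Rational Functions, in *Proceedings of the 34th International Conference on Machine Learning*, 2017.

[20] V. N. Vapnik and A. Ya. Chervonenkis, On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities, *Theory of Probability and Its Applications*, **16** (1971), pp. 264–280.

[21] A. G. Vitushkin, *Theory of the Transmission and Processing of Information*, Pergamon Press, Oxford, 1961.

[22] R. C. Williamson and P. L. Bartlett, Splines, Rational Functions and Neural Networks, in *Advances in Neural Information Processing Systems 4*, Morgan Kaufmann, San Mateo, 1992.
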